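# The implicit midpoint rule and B-stable Runge–Kutta methods in Banach spaces: the maximal order is one, three or infinity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Runge–Kutta method is B-stable on a real Banach space $X$ if its step is nonexpansive for every accretive operator on $X$ and every step size. We prove that the supremum of the orders of such methods is $1$, $3$ or $\infty$. It is $1$ unless $X$ is both 2-uniformly smooth and 2-uniformly convex, and hence isomorphic to a Hilbert space. It is $\infty$ exactly when the norm comes from an inner product. The value $3$ occurs: the two-stage Radau IIA method is B-stable for every norm sufficiently $C^4$-close to a Hilbert norm. The two order barriers assume no regularity of the norm. Applications to exponential instability in smooth spaces and to viscosity approximation are given.

**Keywords:** Accretive operator, Banach space, implicit midpoint rule, B-stability, order barrier, viscosity approximation.

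**MSC:** 47H06, 47J25, 46C15, 65L20.

## 1. Introduction

Let $X$ be a real Banach space and $F:X\to2^X$ an accretive operator. The zeros of $F$, for instance the solutions of an inclusion $0\in Ax+Bx$, are the equilibria of the nonexpansive flow $x'\in-Fx$. Many iterative methods discretize this flow, and their convergence proofs rely on the discrete step being nonexpansive too.

In 2014, Alghamdi et al. [1] applied the implicit midpoint rule to nonexpansive mappings. In 2017, Yang and Zhao [19] studied the scheme
$$x_{n+1}=\alpha_nf(x_n)+\lambda_nx_n+\delta_nT_n\Big(\frac{x_n+x_{n+1}}2\Big)+e_n,\qquad T_n=J^B_{r_n}(I-r_nA),$$
in uniformly convex and $q$-uniformly smooth spaces. When $\alpha_n=0$ and $e_n=0$, this is the midpoint rule for $F=I-T_n$ with step $2\delta_n/(2-\delta_n)\le2$. In Hilbert spaces, however, the rule combines second order with *unrestricted* steps. Can any Runge–Kutta method do this in a given Banach space?

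An $s$-stage method has a matrix $\mathsf A=(a_{ij})$, weights $b_i$ and nodes $c_i=\sum_ja_{ij}$. A step from $x$ to $x^+$ is a solution of
$$Y_i=x-h\sum_ja_{ij}U_j,\qquad U_i\in FY_i,\qquad x^+=x-h\sum_ib_iU_i. \tag{1.1}$$
The method is *B-stable on $X$* if any two steps with the same accretive $F$ and the same $h>0$ satisfy $\|x^+-\tilde x^+\|\le\|x-\tilde x\|$. Let $\operatorname{ord}(X)$ be the supremum of the classical orders of these methods. The backward Euler method gives $\operatorname{ord}(X)\ge1$.

In 1975, Butcher [6] showed that the Gauss methods are B-stable for inner product norms, so that $\operatorname{ord}(X)=\infty$ in that case. Burrage and Butcher [5] and Crouzeix [7] found the corresponding algebraic criterion. See [3] for Riemannian manifolds.

In 1983, Spijker [15] proved that a method which is unconditionally contractive in *all* norms has order at most one; see also [16]. Kraaijevanger [12] determined the resulting step restrictions. Their optimal values at low orders were recently obtained in [8, 20]. These results treat all norms simultaneously.

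Less is known about an individual space. Fourier methods detect instabilities for transport equations in $L^p(\mathbb R)$ [4]. For the midpoint rule itself, B-stability forces Birkhoff orthogonality to imply isosceles orthogonality, a classical characterization of inner product spaces [2].

In this paper we consider every Runge–Kutta method on every individual space, and prove the following.

* If $\operatorname{ord}(X)\ge2$, then $X$ is 2-uniformly smooth and 2-uniformly convex. Thus Spijker's barrier holds in each space that is not isomorphic to a Hilbert space.
* If the norm does not come from an inner product, every B-stable method of order at least two has order exactly three.
* Order three is attained on a $C^4$-neighbourhood of every Hilbert norm.

## 2. Preliminaries

Write $\rho_X$ and $\delta_X$ for the moduli of smoothness and convexity, and put $N(x)=\frac12\|x\|^2$. The space is 2-uniformly smooth if $\rho_X(t)\le Ct^2$, and 2-uniformly convex if $\delta_X(t)\ge t^2/C$.

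**Lemma 2.1** ([13], [14, Section 1.e], [17]).

(i) *$\rho_{X^*}(t)=\sup_\varepsilon\,(t\varepsilon/2-\delta_X(\varepsilon))$.*

(ii) *If $X$ is 2-uniformly smooth, then $N$ has a Lipschitz derivative. If $X$ is 2-uniformly convex, then $N$ is strongly convex.*

(iii) *A space with both properties is isomorphic to a Hilbert space.*

The next lemma is the wavelet criterion for Hölder regularity, a consequence of Calderón's reproducing formula.

**Lemma 2.2** (see [10]). *Let $\zeta\in C_c^\infty(\mathbb R)$ be real, even and nonzero, with integral zero. Suppose that $h$ is continuous and $\int h(\xi+\lambda t)\zeta(t)\,dt=O(\lambda^\alpha)$ as $\lambda\downarrow0$, locally uniformly in $\xi$. Then $h\in C^{\alpha'}_{\rm loc}$ for every $\alpha'<\alpha$.*

A *configuration* consists of vectors $d_0,f_1,\dots,f_s\in X$. It determines
$$d_i=d_0+\sum_ja_{ij}f_j,\qquad d_+=d_0+\sum_ib_if_i .$$
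Call a pair $(d,f)$ *inward* if $\|d+\varepsilon f\|<\|d\|$ for some $\varepsilon>0$. This is an open condition. Call the method *contractive on $X$* if $\|d_+\|\le\|d_0\|$ whenever, for each $i$, either $f_i=0$ or $(d_i,f_i)$ is inward. Contractivity passes to subspaces.

Let $\mathcal L$ be the convex cone of operators $\gamma(T-I)$, where $\gamma>0$ and $T$ is linear with $\|T\|<1$. If $L\in\mathcal L$ and $d\ne0$, then $(d,Ld)$ is inward. Conversely, every inward pair has this form: take $\gamma=1/\varepsilon$ and $T=\ell(\cdot)(d+\varepsilon f)$, where $\ell(d)=1$ and $\|\ell\|=1/\|d\|$.

It suffices to test contractivity on configurations with $f_i=L_id_i$, $L_i\in\mathcal L$. Indeed, keep the nonzero $f_i$, solve $f_j=-\delta d_j$ for the other indices, and let $\delta\downarrow0$.

The separation of stages in the following proof is in the spirit of Hundsdorfer and Spijker [11].

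**Lemma 2.3.** *Suppose that a method is B-stable on $X\neq\{0\}$, or merely has this property for the operators $F=\gamma(I-T)$ with $T$ a strict contraction. Then a method of the same order is contractive on $X$.*

*Proof.* Call a partition of the stages equitable if $\mathsf A\mathbf 1_S$ is constant on each block, for every block $S$. Merging the stages in each block gives a method of the same order, whose steps are steps of the original method. We may therefore assume that only the partition into singletons is equitable.

We first find $u\in\mathbb R^s$ such that $y=-\mathsf Au$ satisfies $(u_i-u_j)(y_i-y_j)>0$ for $i\ne j$. Start with $u=\mathbf 1$ and maintain the property that $y_i\le y_j$ implies $u_i\le u_j$. If $y$ has repeated entries, its level sets do not form an equitable partition. Hence, for some $S=\{i:y_i\ge a\}$, the vector $\mathsf A\mathbf 1_S$ is nonconstant on a level set. Adding a small positive multiple of $\mathbf 1_S$ to $u$ splits that level set and preserves the property. Once the $y_i$ are distinct, add a small positive multiple of $y$ to $u$.

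Let $g$ be piecewise linear with positive slopes and $g(y_i)=u_i$. Take a configuration $f_i=L_id_i$, and write $L_i=\gamma(T_i-I)$ with a common $\gamma$ exceeding all slopes of $g$. Choose $v,\ell$ with $\|v\|=\|\ell\|=\ell(v)=1$. Then $T_0x=(\ell(x)-g(\ell(x))/\gamma)v$ is a strict contraction. With $Y_i=y_iv$, put
$$Tx=T_0x+\sum_i\chi(\|x-Y_i\|)\big(T_0Y_i+T_i(x-Y_i)-T_0x\big).$$
Here $0\le\chi\le1$ is a logarithmic cutoff, equal to $1$ near zero, with $|t\chi'(t)|\le\varepsilon$ and with support so small that the summands have disjoint supports. The Lipschitz constant of $T$ is at most $\max(\operatorname{Lip}T_0,\|T_i\|)+2\varepsilon$, which is less than $1$ for small $\varepsilon$.

For $F=\gamma(I-T)$, $h=1$ and small $\delta$, the points $Y_i$ and $Y_i+\delta d_i$ are the stages of steps from $0$ and $\delta d_0$. Their outputs differ by $\delta d_+$. Hence $\|d_+\|\le\|d_0\|$. □

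**Lemma 2.4.** *Let a method with positive weights be contractive on a finite-dimensional space $E$. Then the method with the same weights and matrix $a^*_{ij}=b_ja_{ji}/b_i$ is contractive on $E^*$.*

*Proof.* For $L_i\in\mathcal L$, the system $d_i=d_0+\sum_ja_{ij}L_jd_j$ is uniquely solvable. Otherwise there is a solution with $d_0=0$ and some $d_i\ne0$. Contractivity would give $\sum b_jf_j=0$ for all small perturbations of $f_i=L_id_i$, which is impossible.

Now let $p_i=p_0+\sum_ja^*_{ij}g_j$, with $g_i=L_i^*p_i$, be a configuration in $E^*$. Solve the system above for an arbitrary $d_0$. Summing $\langle p_i,f_i\rangle=\langle g_i,d_i\rangle$ with weights $b_i$ gives $\langle p_+,d_0\rangle=\langle p_0,d_+\rangle$. Thus $\|p_+\|\le\|p_0\|$. □

Define
$$M_{ij}=b_ia_{ij}+b_ja_{ji}-b_ib_j,\qquad \mathcal Q(g)=g(1)-g(0)-\sum_ib_ig'(c_i),$$
$$\Lambda_j(g)=b_j\big(g(1)-g(c_j)\big)-\sum_ib_ia_{ij}g'(c_i).$$
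Butcher's simplifying conditions [9] require, for all polynomials $g$ of degree at most $k$,
$$\mathrm B(k):\ \mathcal Q(g)=0,\qquad \mathrm C(k):\ \sum_ja_{ij}g'(c_j)=g(c_i)-g(0),\qquad \mathrm D(k):\ \Lambda_j(g)=0.$$
Order $k$ implies $\mathrm B(k)$. We shall also use the even convolution operator
$$G_\lambda g(\tau)=\mathcal Q\big(g(\tau+\lambda\,\cdot)\big)+\mathcal Q\big(g(\tau-\lambda\,\cdot)\big).$$
Its symbol is $m(\lambda\xi)$, where
$$m(\xi)=2\cos\xi-2+2\xi\sum_ib_i\sin c_i\xi .$$
We have $m\not\equiv0$, because a nonzero trigonometric sum cannot tend to zero at infinity. Let $\nu$ be the order of the zero of $m$ at the origin. Then $\nu$ is even, $G_\lambda$ annihilates polynomials of degree less than $\nu$, and $\mathrm B(k)$ implies $\nu>k$. Put $K=4(1+\sum|b_i|+\sum|a_{ij}|)$.

**Lemma 2.5.** *If $g$ is locally Lipschitz, $0<\lambda\le r$, and $\pi$ is a polynomial of degree less than $\nu$, then*
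$$\int_{-r/2}^{r/2}|G_\lambda g|\le2\int_{-r}^r[G_\lambda g]_++Cr(\lambda/r)^\nu\max_{[-Kr,Kr]}|g-\pi|.$$

*Proof.* Take a smooth $0\le\chi\le1$, supported in $[-r,r]$ and equal to $1$ on $[-r/2,r/2]$, with $|\chi^{(\nu)}|\le Cr^{-\nu}$. Use $|a|=2[a]_+-a$, the identity $\int\chi G_\lambda g=\int(g-\pi)G_\lambda\chi$, and the Taylor estimate $|G_\lambda\chi|\le C(\lambda/r)^\nu$. □

## 3. Main results

We first turn contractivity into an inequality for one convex function. Let $\|x\|=\|\ell\|=\ell(x)=1$, and let $v\ne0$ satisfy $\ell(v)=0$. Put
$$\varphi(\tau)=\|x+\tau v\|-1\ge0,\qquad \Phi(t)=\varphi(t)+\varphi(-t).$$
In Proposition 3.1 and Theorem 3.2, the constants $C$ depend only on the method.

**Proposition 3.1.** *Let the method be contractive on $X$. Suppose that $\eta=\Phi(Kr)\le1/K$, and that $u\in\mathbb R^s$ satisfies $|u_i|\le r$. Then*
$$\int_{-r}^r\Big[\varphi(\tau+b\cdot u)-\varphi(\tau)-\sum_ib_iu_i\varphi'\big(\tau+(\mathsf Au)_i\big)\Big]_+d\tau\le Cr\eta^2. \tag{3.1}$$

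*Proof.* Assume $\eta>0$. By convexity, if $|\xi|\le Kr/2$ and $p\in\partial\varphi(\xi)$, then $|p|\le\eta/r$ and $|\varphi(\xi)-\xi p|\le\eta$. For $|\tau|\le r$, set $\tau_i=\tau+(\mathsf Au)_i$, $\delta=K^2r\eta/4$, and
$$m_i=\max\{u_ip:\ p\in\partial\varphi(\xi),\ |\xi-\tau_i|\le\delta\},\qquad \mu_i=-m_i-3\eta^2.$$
Then $|\mu_i|\le2\eta$.

Consider the configuration $d_0=x+\tau v$, $f_i=u_iv+\mu_ix$. Each $d_i$ is a positive multiple of $x+\xi_iv$, where $|\xi_i-\tau_i|\le\delta$. The derivative of the norm at $d_i$ in the direction $f_i$ is
$$\max_{p\in\partial\varphi(\xi_i)}\big\{(1+\varphi(\xi_i)-\xi_ip)\mu_i+pu_i\big\}\le\mu_i+2\eta^2+m_i<0.$$
So all pairs are inward. Since $\|d_+\|=1+b\cdot\mu+\varphi(\tau+b\cdot u)+O(\eta^2)$, contractivity gives
$$\varphi(\tau+b\cdot u)-\varphi(\tau)-\sum_ib_im_i\le C\eta^2.$$
Finally, $|m_i-u_i\varphi'(\tau_i)|\le r(\varphi'(\tau_i+\delta)-\varphi'(\tau_i-\delta))$ almost everywhere. The integral of this bound is at most $4\delta\eta$. □

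**Theorem 3.2.** *Let $\dim X\ge2$, and let a method of order at least two be contractive on $X$. Then $X$ is 2-uniformly smooth and 2-uniformly convex. Moreover, $b_i\ge0$, the matrix $M$ is positive semidefinite, and the stages of weight zero can be deleted without changing the order or contractivity.*

*Proof.* **Step 1: smoothness.** This step uses only contractivity and $\mathrm B(2)$, which gives $\nu\ge4$. Let $\|v\|=1$ and
$$S(\sigma)=\sup_{t\ge\sigma}\Phi(t)/t^2\le2/\sigma .$$
For small $\sigma$, put $r=\sigma^{4/5}$. Then $\eta=\Phi(Kr)\le C\min\{r,r^2S(\sigma)\}$. Proposition 3.1 with $u=\pm\sigma\mathbf 1$ and Lemma 2.5 give
$$\int_{-r/2}^{r/2}|G_\sigma\varphi|\le Cr\eta\big(\eta+(\sigma/r)^4\big)\le C\sigma^{16/5}S(\sigma).$$
Convexity also gives $|G_\sigma\varphi(\tau)|\le CS(\sigma)(\sigma^2+\tau^2)$ on $\mathbb R$. Using this bound for $|\tau|>r/2$, we obtain
$$\Big|\sigma^{-3}\int G_\sigma\varphi(\tau)\,\beta(\tau/\sigma)\,d\tau\Big|\le C\sigma^{1/5}S(\sigma), \tag{3.2}$$
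uniformly for $\beta$ in a bounded set of Schwartz functions.

Choose $\xi_0$ such that $m(\xi)\ne0$ for $0<|\xi|\le\xi_0$. Take an even Schwartz function $\omega\ge0$ with $\omega\ge1$ on $[-1,1]$ and $\hat\omega$ supported in $|\xi|\le\xi_0/2$. Let $\chi$ be an even smooth cutoff, equal to $1$ for $|\xi|\le\xi_0/2$ and to $0$ for $|\xi|\ge\xi_0$.

Fix a small $\sigma_*$. For $t<\sigma_*$, put $\sigma_j=2^jt$, and let $J$ be the first index with $\sigma_J\ge\sigma_*$. Define
$$\hat\beta_j(\xi)=-\xi^2\hat\omega(2^{-j}\xi)\frac{\chi(\xi)-\chi(2\xi)}{m(\xi)}\quad(j<J),\qquad \hat\beta_J(\xi)=-\xi^2\hat\omega(2^{-J}\xi)\chi(\xi).$$
These functions form a bounded set in the Schwartz space. By telescoping,
$$-\xi^2\hat\omega(t\xi)=\sum_{j<J}\sigma_j^{-2}m(\sigma_j\xi)\hat\beta_j(\sigma_j\xi)+\sigma_J^{-2}\hat\beta_J(\sigma_J\xi).$$
Take inverse Fourier transforms and integrate against $\varphi$. By (3.2),
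$$\frac{\Phi(t)}{t^2}\le\frac1t\int\omega(\tau/t)\,d\varphi'(\tau)\le C\sigma_*^{1/5}S(t)+CS(\sigma_*).$$
Since $S$ is nonincreasing, the same bound holds for $S(t)$. Choosing $\sigma_*$ small enough, we absorb the first term and obtain $\varphi(\tau)\le C\tau^2$, uniformly in $x$ and $v$.

Every unit vector has the form $ax+a'v$ with $v$ as above, $|a|\le1$ and $|a'|\le2$. Homogeneity now gives $\rho_X(t)\le Ct^2$.

**Step 2: the coefficients.** The configuration $d_0=x$, $f_i=-\delta x$, with all other $f_j=0$, shows that $b_i\ge0$.

On a line missing the origin, the norm is $C^{1,1}$ and not affine, so it has a positive second derivative somewhere. By homogeneity we can choose $x,v$ with $\varphi'(\tau)=a\tau+o(\tau)$ and $a>0$. For $u=rw$ with $|w_i|\le1$, the expression in brackets in (3.1) is $-\frac a2r^2w^TMw+o(r^2)$. Since $\eta=O(r^2)$, it follows that $M$ is positive semidefinite.

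If $b_j=0$, then $M_{jj}=0$, and hence $b_ia_{ij}=M_{ij}=0$ for all $i$. So the stages of weight zero influence neither the output nor the stages of positive weight. Delete them.

**Step 3: convexity.** The method of Lemma 2.4 satisfies $\mathrm B(2)$, because $\sum b_ia^*_{ij}=\sum b_ja_{ji}=1/2$. It is contractive on $E^*$ for every plane $E\subset X$. Step 1 gives $\rho_{E^*}(t)\le Ct^2$, uniformly in $E$. Lemma 2.1(i) completes the proof. □

For the second barrier, fix a plane $E$ on which a method of order at least two, with positive weights, is contractive. Constants may now depend on $E$. Regularity of $N$ always refers to $E\setminus\{0\}$. By Theorem 3.2, $N\in C^{1,1}$.

Define the tangent field $V$ by $DN(y)z=\det(z,V(y))$. The next lemma will show that contractivity forces the norm to be smoother.

**Lemma 3.3.** *Let $\gamma>2$. Suppose that for each unit vector $y$ there is a polynomial curve $W_y$ with $W_y(0)=y$ and $W_y'(0)=V(y)$, with degree and coefficients bounded independently of $y$. Suppose also that $g=N\circ W_y$ satisfies*
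$$\int_{-r}^r[G_\lambda g]_+\le Cr^{1+\gamma}\qquad(0<\lambda\le r\le r_0),$$
*uniformly in $y$. Then $N\in C^\alpha$ for all $\alpha<\min\{\gamma,\nu-1\}$.*

*Proof.* Assume $N\in C^\alpha$ for a noninteger $\alpha>1$ in this range. Let $\zeta=G_1\beta$, where $\beta$ is an even smooth bump supported in $[-\frac12,\frac12]$. Then $\zeta\ne0$, and its moments of order less than $\nu$ vanish.

Put $\varepsilon=(\gamma-\alpha)/(2+2\gamma)$ and $r=\lambda^{1-\varepsilon}$. Lemma 2.5, with $\pi$ the Taylor polynomial of $g$, gives
$$\Big|\int g(\lambda t)\zeta(t)\,dt\Big|\le\frac C\lambda\big(r^{1+\gamma}+r^{1+\alpha}(\lambda/r)^\nu\big)\le C\lambda^{\alpha+\delta}, \tag{3.3}$$
where $\delta=\min\{1,(\gamma-\alpha)/2,\varepsilon(\nu-1-\alpha)\}>0$.

We transfer this estimate to $h(\xi)=N(x_0+\xi v_0)$, where $x_0,v_0$ is any basis. Given $\xi$, let $y$ be the unit vector in the direction of $x_0+\xi v_0$. For small $t$, write $W_y(t)=a(t)(x_0+\chi(t)v_0)$, so that $g=a^2\,h\circ\chi$. The functions $a,\chi$ are smooth, $\chi(0)=\xi$, and $a(0),|\chi'(0)|$ are bounded away from zero, all locally uniformly in $\xi$.

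Split $h$ into its Taylor polynomial at $\xi$ of degree $\lfloor\alpha\rfloor$ and a remainder $\tilde h$. The polynomial contributes $O(\lambda^\nu)$ to (3.3), while
$$a(t)^2\tilde h(\chi(t))=a(0)^2\tilde h(\xi+\chi'(0)t)+O(|t|^{\alpha+1}).$$
Hence $\int h(\xi+\lambda t)\zeta(t)\,dt=O(\lambda^{\alpha+\delta})$ locally uniformly. By Lemma 2.2, $N\in C^{\alpha'}$ for all $\alpha'<\alpha+\delta$. Since $\delta$ is a positive continuous function of $\alpha$, iteration proves the lemma. □

For a configuration in $E$, define
$$R_i=DN(d_i)f_i,\qquad \mathcal E(f)=N(d_+)-N(d_0)-\sum_ib_iR_i.$$
When $N\in C^2$, differentiation with respect to $f_j$ gives
$$\partial_j\mathcal E=b_jDN(d_+)-b_jDN(d_j)-\sum_ib_ia_{ij}D^2N(d_i)f_i. \tag{3.4}$$
Suppose that $\mathrm B(k)$ and $\mathrm C(k)$ hold, and let $w$ be a polynomial curve of degree at most $k$. The configuration $d_0=w(0)$, $f_i=w'(c_i)$ has $d_i=w(c_i)$ and $d_+=w(1)$. Therefore
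$$R_i=(N\circ w)'(c_i),\qquad\mathcal E=\mathcal Q(N\circ w),\qquad\partial_j\mathcal E=\Lambda_j(DN\circ w). \tag{3.5}$$

**Lemma 3.4.** *Suppose that $N\in C^3$. Let $\|y\|=1$ and $v=V(y)$.*

(i) *If $d_0-y$ and all $f_i$ are $O(r)$, with $r$ small, then*
$$\mathcal E\le C|R|\max_j|(\partial_j\mathcal E)y|+\tfrac12R^TMR+Cr|R|^2.$$

(ii) *Let $l\ge2$. Suppose that a family of configurations with $d_0=y$ and $f=O(\lambda)$ satisfies*
$$R=O(\lambda^{l+1}),\qquad\mathcal E=o(\lambda^{2l}),\qquad\partial_j\mathcal E=\lambda^l\Gamma_j+o(\lambda^l).$$
*Then $\Gamma_jv=0$ for every $j$.*

*Proof.* (i) Replace $f_i$ by $f_i+\mu_iy$. For $\mu=O(r)$, the derivative of $R$ with respect to $\mu$ is $I+O(r)$. Hence some $\mu=-R+O(r|R|)$ makes all the new $R_i$ zero, and arbitrarily close values make them all negative. Contractivity gives $\mathcal E(f+\mu y)\le0$. Since $D^2N(y)(y,y)=1$, Taylor's formula reads
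$$\mathcal E(f+\mu y)=\mathcal E(f)+\sum_j\mu_j(\partial_j\mathcal E)y-\tfrac12\mu^TM\mu+O(r|\mu|^2).$$
This proves (i).

(ii) Add $a\lambda^lv$ to $f_j$. Since $DN(y)v=0$, we still have $R=O(\lambda^{l+1})$ and $\partial_i\mathcal E=O(\lambda^l)$. By (i), the new value of $\mathcal E$ is at most $O(\lambda^{2l+1})$. By Taylor's formula, it is at least $\lambda^{2l}(a\Gamma_jv-Ca^2)+o(\lambda^{2l})$. Thus $a\Gamma_jv\le Ca^2$ for all real $a$. □

**Theorem 3.5.** *If the norm of $X$ does not come from an inner product, every contractive method of order at least two on $X$ has order exactly three.*

*Proof.* By the parallelogram law, $X$ contains a non-Euclidean plane $E$. By Theorem 3.2, we may assume that the weights are positive and $M$ is positive semidefinite.

**Step 1: initial regularity.** For a unit vector $y$ and $v=V(y)$, put $g(\tau)=N(y+\tau v)=\frac12+\varphi+\frac12\varphi^2$. Since $\varphi=O(\tau^2)$ and $\varphi'=O(\tau)$, Proposition 3.1 gives
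$$\int_{-r}^r\big[\mathcal Q(g(\tau\pm\lambda\,\cdot))\big]_+d\tau\le Cr^5\qquad(0<\lambda\le r) \tag{3.6}$$
for small $r$. Lemma 3.3 with $\gamma=4$ yields $N\in C^\alpha$ for all $\alpha<3$.

Parametrize the unit circle by a periodic solution of $Y'=V(Y)$. Then $\det(Y,Y')=1$, so $Y''=-\kappa Y$ for a periodic function $\kappa$. At $y=Y(\theta)$, $v=Y'(\theta)$, homogeneity and differentiation of $N\circ Y=\frac12$ give
$$D^2N(y,y)=1,\quad D^2N(y,v)=0,\quad D^2N(v,v)=\kappa,\quad D^3N(v,v,v)=\kappa'. \tag{3.7}$$
The last identity applies once $N\in C^3$. We have $\kappa>0$ by Lemma 2.1(ii). Also $\kappa$ is not constant, since otherwise $Y$ would be an ellipse.

**Step 2: the order is at least three.** Suppose $\mathcal Q(t^3)\ne0$. Let $\chi_r$ be an even nonnegative mollifier supported in $[-r,r]$, and put $g_r=g*\chi_r$. By (3.6), $\mathcal Q(g_r(\pm\lambda\,\cdot))\le Cr^4$. Since $g\in C^{2.9}$, we have $g_r^{(4)}=O(r^{-1.1})$. Taylor expansion with both signs gives
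$$|g_r'''(0)|\le C(r^4\lambda^{-3}+\lambda r^{-1.1}).$$
With $\lambda=r^{1.2}$, this tends to zero uniformly in $y$.

The vector $y+\tau v$ points in the direction $Y(\theta+\tau+O(\tau^3))$. At that parameter, $v=O(\tau)Y+(1+O(\tau^2))Y'$. Thus (3.7) and $\kappa\in C^{0.9}$ imply $g''(\tau)=\kappa(\theta+\tau)+O(\tau^2)$. It follows that $(\kappa*\chi_r)'\to0$ uniformly. This makes $\kappa$ constant, a contradiction.

Therefore $\sum b_ic_i^2=1/3$. Order two gives $\mathbf 1^TM\mathbf 1=0$, hence $M\mathbf 1=0$, which is $\mathrm D(1)$. The identity $c^TM\mathbf 1=0$ now gives $b^T\mathsf Ac=1/6$. These are the two conditions of order three.

**Step 3: consequences of order four.** Suppose that the order is at least four. Then $c^TMc=0$, so $Mc=0$. Also $\nu\ge6$, and (3.6) now yields $N\in C^\alpha$ for all $\alpha<4$.

Apply (3.5) to $w(t)=y+\sigma v$, where $\sigma=\tau\pm\lambda t$ and $|\tau|,\lambda\le r$. We have $R=O(r^2)$ and $R\in\operatorname{span}\{\mathbf 1,c\}+O(r^3)$. Furthermore $DN(w)y=2g(\sigma)-\sigma g'(\sigma)$, whose derivative in $\sigma$ is $O(\sigma^2)$. Hence $(\partial_j\mathcal E)y=O(r^3)$. Lemma 3.4(i) gives $\mathcal Q(N\circ w)\le Cr^5$, and Lemma 3.3 gives $N\in C^\alpha$ for all $\alpha<5$.

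Now apply one step of the method to $Y'=V(Y)$, so that $d_0=y$ and $f_i=\lambda V(d_i)$. Then $R=0$. Since $V\in C^3$ and the order is at least four, the local error is $o(\lambda^4)$, and so $\mathcal E=o(\lambda^4)$. Also $f_i=\lambda v+\lambda^2c_iY''+O(\lambda^3)$, whence $Mf=O(\lambda^3)$. Expansion of (3.4) gives
$$\partial_j\mathcal E=-D^2N(y)(Mf)_j+\tfrac12\lambda^2\Lambda_j(t^2)\,D^3N(y)(v,v,\cdot)+o(\lambda^2).$$
Choose $y$ with $\kappa'\ne0$. Lemma 3.4(ii) and (3.7) yield $\mathrm D(2)$.

We shall use the implication
$$\mathrm B(2k)\text{ and }\mathrm D(k)\ \Longrightarrow\ \mathrm C(k). \tag{3.8}$$
Indeed, for $l\le k$ and $z=(c_i^{l-1})$, these conditions give $z^TMz=0$. Consequently $0=(Mz)_j=b_j((\mathsf Az)_j-c_j^l/l)$.

We have established the case $k=2$ of the statement
$$\mathrm H(k):\qquad \mathrm B(2k),\ \mathrm C(k),\ \mathrm D(k)\text{ hold, and }N\in C^\alpha\text{ for all }\alpha<2k+1.$$

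**Step 4: $\mathrm H(k)$ implies $\mathrm H(k+1)$ for $k\ge2$.**

*(a) Quadrature.* Choose $y$ with $\kappa'\ne0$. Let $w=y+\lambda p(t)v$, where $p$ is a real polynomial of degree at most $k$ with $p(0)=0$. Then $R=O(\lambda^2)$, and $\mathrm D(k)$ gives $\partial_j\mathcal E=O(\lambda^2)$. By $\mathrm B(2k)$ and Lemma 3.4(i),
$$\tfrac16\lambda^3\kappa'\mathcal Q(p^3)+O(\lambda^4)=\mathcal E\le C\lambda^4.$$
Using both $p$ and $-p$, we obtain $\mathcal Q(p^3)=0$. Polarization gives $\mathrm B(3k)$. In particular, $\mathrm B(2k+2)$ holds and $\nu\ge2k+4$.

*(b) Regularity.* Write $[\,\cdot\,]_l$ for the Taylor coefficient of $t^l$ at zero. Let $p$ have degree less than $k$, with $p(0)=0$ and $p'(0)\ne0$. For $\vartheta(t)=p(t)+a_1t^k+a_2t^{k+1}$,
$$[Y(\theta+\vartheta)]_{k+1}=[Y(\theta+p)]_{k+1}+a_1p'(0)Y''(\theta)+a_2Y'(\theta).$$
Since $Y'$ and $Y''$ are independent, we can choose $a_1,a_2$ to make this zero. Let $W$ be the Taylor polynomial of $Y(\theta+\vartheta(t))$ of degree $k$. As $N,Y\in C^{k+2}$,
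$$W(t)=Y(\theta+\vartheta(t))+O(t^{k+2}),\qquad (N\circ W)'(t)=O(t^{k+1}). \tag{3.9}$$

First take $p(t)=t$ and $w(t)=W(\tau\pm\lambda t)$, with $|\tau|,\lambda\le r$. By (3.5), (3.9) and $\mathrm D(k)$, we have $R=O(r^{k+2})$ and $\partial_j\mathcal E=O(r^{k+1})$, uniformly in $\theta$. Lemma 3.4(i) gives $\mathcal Q(N\circ w)\le Cr^{2k+3}$. By Lemma 3.3, $N\in C^\alpha$ for all $\alpha<2k+3$.

*(c) The condition $\mathrm D(k+1)$.* Take any of the curves $W$ constructed in (b), and put $w(t)=W(\lambda t)$. Then $R=O(\lambda^{k+2})$. The new regularity and $\mathrm B(2k+2)$ give $\mathcal E=o(\lambda^{2k+2})$. Lemma 3.4(ii), with $l=k+1$, yields
$$\Lambda_j(t^{k+1})\,[DN(W)v]_{k+1}=0. \tag{3.10}$$
It remains to make the second factor nonzero.

Since $\log\kappa$ is periodic and nonconstant, we can choose $\theta$ with $(\log\kappa)''(\theta)\ne0$. Write $Y(\theta+\sigma)=u_1(\sigma)y+u_2(\sigma)v$. Then $DN(Y(\theta+\sigma))v=-u_1'(\sigma)$. With $\kappa$ and its derivatives evaluated at $\theta$, the equation $Y''=-\kappa Y$ gives
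$$u_1=1-\frac{\kappa\sigma^2}2-\frac{\kappa'\sigma^3}6+\frac{(\kappa^2-\kappa'')\sigma^4}{24}+O(\sigma^5),\qquad u_2=\sigma-\frac{\kappa\sigma^3}6+O(\sigma^4).$$
Hence
$$\psi:=u_1'+\kappa u_2-\frac{\kappa'}\kappa(u_1-1)=-\frac{\kappa(\log\kappa)''}6\sigma^3+O(\sigma^4).$$
By construction, $[u_1\circ\vartheta]_{k+1}=[u_2\circ\vartheta]_{k+1}=0$. Therefore
$$[DN(W)v]_{k+1}=-[\psi\circ\vartheta]_{k+1}=-[\psi\circ p]_{k+1}.$$
Take $p=\delta(t+t^{k-1})$. The last expression becomes
$$\tfrac16\delta^3\kappa(\log\kappa)''\,[(t+t^{k-1})^3]_{k+1}+O(\delta^4).$$
The Taylor coefficient here is $8$ for $k=2$ and $3$ for $k\ge3$, so the expression is nonzero for small $\delta>0$. Now (3.10) gives $\mathrm D(k+1)$, and (3.8) gives $\mathrm C(k+1)$. This proves $\mathrm H(k+1)$.

By induction, the quadrature rule $(b,c)$ integrates every polynomial exactly on $[0,1]$. This is false for $\prod_i(t-c_i)^2$. Thus the order cannot be four or more. □

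We next show that order three is possible. The two-stage Radau IIA method [9] is
$$\mathsf A=\begin{pmatrix}5/12&-1/12\\3/4&1/4\end{pmatrix},\qquad b=(\tfrac34,\tfrac14),\qquad c=(\tfrac13,1).$$
It has order three, satisfies $\mathrm C(2)$, and has $\mathcal Q(t^4)=-1/9$.

**Theorem 3.6.** *There is an absolute constant $\varepsilon>0$ with the following property. Let $(H,|\cdot|)$ be a real Hilbert space and $X=(H,\|\cdot\|)$. Suppose that $P(x)=\frac12(\|x\|^2-|x|^2)$ is $C^4$ away from zero and*
$$|D^kP(x)|\le\varepsilon|x|^{2-k}\qquad(0\le k\le4,\ x\ne0). \tag{3.11}$$
*Then the two-stage Radau IIA method is B-stable on $X$. Moreover, $\|x^+-\tilde x^+\|=\|x-\tilde x\|$ only if $U_i=\tilde U_i$ for $i=1,2$.*

*Proof.* The difference of two steps is a configuration with $f_i=-h(U_i-\tilde U_i)$. Let $w(t)=d_0+tw_1+t^2w_2$ satisfy $w'(c_i)=f_i$. Since $DN$ is the duality mapping, accretivity gives $\sigma_i:=-(N\circ w)'(c_i)\ge0$. We have
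$$N(d_+)-N(d_0)=-\Delta+\mathcal Q(P\circ w),\qquad\Delta=\sum_ib_i\sigma_i+\frac{|w_2|^2}{18}.$$
Assume that $w$ is nonconstant, and normalize so that $\max(|d_0|,|w_1|,|w_2|)=1$. We show that $\Delta>0$ and $|\mathcal Q(P\circ w)|\le C\varepsilon\Delta$, with $C$ absolute.

Suppose first that $|w_1|,|w_2|\le1/4$. Then $1/2\le|w|\le3/2$ on $[0,1]$, and $(N\circ w)''\ge\frac14|w_1|^2-C|w_2|$. The integral of $(N\circ w)''$ over $[1/3,1]$ equals $\sigma_1-\sigma_2$. Thus $|w_1|^2\le C(\sigma_1+|w_2|)$. Since $\sigma_1$ is bounded, $|w_1|^4+|w_2|^2\le C\Delta$. As $\mathcal Q$ annihilates cubics,
$$|\mathcal Q(P\circ w)|\le C\max_{[0,1]}|(P\circ w)^{(4)}|\le C\varepsilon(|w_1|^4+|w_2|^2)\le C\varepsilon\Delta.$$

Otherwise $\max(|w_1|,|w_2|)>1/4$. The identity
$$\sigma_1-\sigma_2=\tfrac23|w_1|^2+O(|w_2|+\varepsilon)$$
then bounds $\Delta$ below by a positive absolute constant, provided $\varepsilon$ is small. Also $|\mathcal Q(P\circ w)|\le C\varepsilon$, by (3.11) with $k=0,1$.

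For small $\varepsilon$, both cases give $N(d_+)\le N(d_0)-\Delta/2$. □

For example, let $\dim H\ge2$ and $|u|=1$. For small $\delta>0$, the formula
$$\|x\|^2=|x|^2+\delta\langle x,u\rangle^4/|x|^2$$
defines a norm, because its right side is even, convex and homogeneous of degree two. This norm satisfies (3.11) and does not come from an inner product.

Combining Lemmas 2.1 and 2.3, Theorems 3.2, 3.5 and 3.6, and the B-stability of the Gauss methods in Hilbert spaces, we obtain our main result.

**Theorem 3.7.** *For every real Banach space $X$,*
$$\operatorname{ord}(X)\in\{1,3,\infty\},$$
*and all three values occur. The value is $\infty$ if and only if the norm comes from an inner product. If the value is $3$, then $X$ is 2-uniformly smooth, 2-uniformly convex, and isomorphic to a Hilbert space.*

By Lemma 2.3, both barriers already hold for the operators $\gamma(I-T)$ with $T$ a strict contraction. These are Lipschitz and strongly accretive, so they belong to the inverse strongly accretive class considered in [19]. We do not determine exactly which norms have $\operatorname{ord}(X)=3$.

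## 4. Applications

We begin with the classical spaces. The plane $\ell_p^2$ is not 2-uniformly smooth for $p<2$ and is not 2-uniformly convex for $p>2$. Theorem 3.7 therefore gives the following.

**Theorem 4.1.** *Let $1\le p\le\infty$ and $p\ne2$. If $X$ contains $\ell_p^2$ isometrically, then $\operatorname{ord}(X)=1$. This applies to every $L^p$ space of dimension at least two.*

Next we show that, in smooth spaces, the loss of contractivity can accumulate exponentially.

**Theorem 4.2.** *Let $X$ be a smooth Banach space whose norm does not come from an inner product. Consider a method whose nodes are distinct modulo one and whose order is two or at least four, such as the implicit midpoint rule or any Gauss method. Then there is a continuous periodic family $F(t)$ of bounded accretive linear operators such that the method, applied to $x'=-F(t)x$ with step one, has an exponentially growing numerical solution.*

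*Proof.* By Theorem 3.5, there is a configuration $f_i=L_id_i$, $L_i\in\mathcal L$, with $\|d_+\|>\|d_0\|$. After a small perturbation, $d_0\ne0$. Choose $1<a<\|d_+\|/\|d_0\|$.

In a plane containing $d_0$ and $d_+$, join $d_+$ to $ad_0$ by a $C^1$ path along which the norm has negative derivative. Subdivide this path finely. For consecutive points $x,x'$, the configuration starting at $x$ with all $f_i=x'-x$ has output $x'$, and all its pairs are inward.

Thus finitely many steps, using operators $L_{n,i}\in\mathcal L$, lead from $d_0$ to $ad_0$. Set $F(n+c_i)=-L_{n,i}$, extend periodically, and interpolate linearly. The numerical solution is multiplied by $a$ in each period. □

Finally, we return to the inclusion problem. In the spaces of Theorem 3.6, a viscosity iteration can use a third order step of any size, applied implicitly to the sum of the operators.

**Theorem 4.3.** *Let $X$ satisfy (3.11) with a sufficiently small absolute $\varepsilon$. Let $A:X\to X$ be Lipschitz and accretive, let $B$ be m-accretive, and suppose $\Omega=(A+B)^{-1}(0)\ne\emptyset$. For every $h>0$, the two-stage Radau IIA step for $F=A+B$ defines a nonexpansive mapping $\Psi_h:X\to X$ with fixed point set $\Omega$.*

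*Let $f$ be a strict contraction, and let $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$. Then*
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\Psi_hx_n$$
*converges strongly to a point of $\Omega$.*

*Proof.* The operator $F$ is m-accretive. Give $X^2$ the norm $(9\|Y_1\|^2+\|Y_2\|^2)^{1/2}$, with duality mapping $J$. Since
$$\mathsf A^{-1}=\frac12\begin{pmatrix}3&1\\-9&5\end{pmatrix},$$
we have
$$\langle\mathsf A^{-1}Y,JY\rangle=\tfrac{27}2|Y_1|^2+\tfrac52|Y_2|^2+O(\varepsilon|Y|^2).$$
Hence $\mathsf A^{-1}+h(F\times F)$ is strongly accretive and m-accretive, so (1.1) is uniquely solvable.

By Theorem 3.6, $\Psi_h$ is nonexpansive. It fixes every point of $\Omega$. Conversely, if $\Psi_hx=x$, compare this step with the constant step at a point of $\Omega$. The equality statement in Theorem 3.6 gives $U_1=U_2=0$, so $x\in\Omega$.

Since $X$ is uniformly smooth, the convergence follows from Xu's theorem [18]. It states that, in such a space and under these conditions on $\alpha_n$, the viscosity iteration of a nonexpansive mapping with a fixed point converges strongly to a fixed point. □
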